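\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\title{Singularity degree of conic images: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
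\maketitle

\begin{abstract}
Wang and Wolkowicz proved that the singularity degree of a feasible conic system $\cM(X)=b$, $X\in\cK$, equals the number of steps needed to expose the minimal face of $b$ in the image cone $\cM(\cK)$. We derive their theorem directly from the definition of a face. The proof uses no separation theorem, relative interior or dimension argument: membership in either minimal face is expressed by one and the same linear equation. The nullspace form follows at once. As an application, we give a short proof of their upper bounds for generic frameworks and tensegrities, valid for every graph and in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cM:\bE\to\bF$ be a linear map between Euclidean spaces, let $\cK\subseteq\bE$ be a convex cone, and let $b\in\cM(\cK)$. A linear conic program with these data has the \emph{feasible region}
\begin{equation}\label{eq:feas}
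\cF=\{X\in\cK:\cM(X)=b\}.
\end{equation}
Facial reduction \cite{BW} cuts $\cK$ down, one hyperplane at a time, to the smallest face $\face(\cF,\cK)$ that contains $\cF$. The least possible number of cuts is the \emph{singularity degree}. For semidefinite programs it controls the exponent in the error bound of Sturm \cite{Sturm}.

The main theorem of Wang and Wolkowicz \cite[Theorem 3.7, Corollary 3.8]{WW} says that this number can be read off from the face $\face(b,\cM(\cK))$ of the image cone. Their proof applies a three-part transfer lemma along the sequence of cuts. It then matches the two minimal faces by two arguments by contradiction, one using a theorem of the alternative and the other a supporting hyperplane.

The closest earlier work is by Drusvyatskiy, Pataki and Wolkowicz, who treated singularity degree one. They also proved the following identity, which we quote for comparison only.

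\begin{theorem}[{\cite[Theorem 4.1(1)]{DPW}}]\label{thm:dpw}
If $\cK$ is closed and has nonempty interior, then
\[
\face(\cF,\cK)=\cK\cap\cM^{-1}\big(\face(b,\cM(\cK))\big).
\]
\end{theorem}

Their proof first checks that the right-hand side is a face. It then uses three facts on relative interiors: a point lies in the relative interior of its minimal face; linear maps commute with taking relative interiors; and a face containing $\cF$ is minimal if its relative interior meets $\cF$.

We make two simplifications. First, this identity handles all sequences of cuts at once, so both separation arguments of \cite{WW} can be dropped. Second, the identity needs none of the three facts above. For any convex cone, each side is the set of $X\in\cK$ for which
\[
\cM(X)+\cM(Y)=tb
\]
has a solution $Y\in\cK$, $t>0$. The only tool is the classical description of a generated face, which we prove in a few lines (Lemma~\ref{lem:face}). The proof of the main theorem is complete at the end of Section~\ref{sec:image}. Section~\ref{sec:frameworks} uses the same lemma to shorten and extend the application to rigidity in \cite{WW}.

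\section{Background: faces and facial reduction}

\subsection{Notation}

A \emph{convex cone} $\cC$ is a nonempty set closed under addition and under multiplication by positive scalars. Cones need not be topologically closed or pointed, and $\cM$ need not be surjective. We write $\cM^*$ for the adjoint, $\cC^\perp$ for the orthogonal complement, and $\cC^*=\{v:\langle v,x\rangle\ge0\ \forall x\in\cC\}$ for the dual cone.

A \emph{face} of $\cC$ is a convex cone $f\subseteq\cC$ such that
\begin{equation}\label{eq:face}
x,y\in\cC,\quad x+y\in f\quad\Longrightarrow\quad x,y\in f.
\end{equation}
This is the usual definition of a nonempty face by line segments, written additively. (A face in that sense is a cone, since $x$ lies inside $[sx,tx]$ for $0<s<1<t$. So the coefficients of a convex combination can be absorbed into $x$ and $y$.)

It is immediate from \eqref{eq:face} that a face of a face is a face. It is also immediate that for $v\in\cC^*$ the set $\cC\cap v^\perp$, if nonempty, is a face; we say that $v$ \emph{exposes} it. For $\emptyset\ne S\subseteq\cC$, the \emph{minimal face} $\face(S,\cC)$ is the intersection of all faces containing $S$.

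\subsection{Facial reduction}

For vectors $v_1,\dots,v_r\in\bF$, put
\[
E_0=\cK,\qquad E_i=E_{i-1}\cap(\cM^*v_i)^\perp .
\]
The vectors describe $r$ steps of facial reduction for \eqref{eq:feas} if
\begin{equation}\label{eq:step}
\langle v_i,b\rangle=0,\qquad \cM^*v_i\in E_{i-1}^*\setminus E_{i-1}^\perp\qquad(1\le i\le r).
\end{equation}
The \emph{singularity degree of the system}, $\sd(\cF)$, is the least $r\ge0$ for which such steps reach $E_r=\face(\cF,\cK)$.

\section{Singularity degree of a face}

A standard example shows what to expect. Let $\cK$ be the cone of positive semidefinite $3\times3$ matrices, let $\cM(X)=(X_{11},\,X_{22}+2X_{13})$, and let $b=0$. Facial reduction finds first $X_{11}=0$ and then $X_{22}=0$, using $v_1=(1,0)$ and $v_2=(0,1)$. The image cone is $\{y_1>0\}\cup\{y_1=0,\ y_2\ge0\}$. Its face $\{0\}$ is not exposed, but the same two vectors reach it in two steps.

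\begin{definition}[{\cite[Definition 3.3]{WW}}]\label{def:sd}
Let $f$ be a face of a convex cone $\cC$. For vectors $v_1,\dots,v_r$, put
\[
N_0=\cC,\qquad N_i=N_{i-1}\cap v_i^\perp .
\]
The \emph{singularity degree of the face}, $\sd(f,\cC)$, is the least $r\ge0$ for which one can have $v_i\in N_{i-1}^*\setminus N_{i-1}^\perp$ for all $i$ and $N_r=f$. The last condition forces $v_i\perp f$ for all $i$.
\end{definition}

The next lemma is classical. For a single point it goes back to Alfsen \cite{Alfsen} and, for cones, to Barker \cite{Barker}. See \cite[Proposition 4.1, Corollary 7.3]{Weis24} for general convex sets, and \cite{Scott} for a recent treatment of generated faces through the order defined by a cone.

\begin{lemma}\label{lem:face}
If $S$ is a nonempty convex subset of a convex cone $\cC$, then
\[
\face(S,\cC)=\{x\in\cC:\ x+y\in tS\text{ for some }y\in\cC,\ t>0\}.
\]
\end{lemma}

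\begin{proof}
Call the right-hand side $B$. A face containing $S$ contains every $tS$, and hence contains $B$ by \eqref{eq:face}. Conversely, $B$ contains $S$ (take $y=x$, $t=2$), and $B$ is a convex cone because $sS+tS=(s+t)S$ for $s,t>0$. If $x,x'\in\cC$ and $x+x'\in B$, then the relation $x+x'+y\in tS$ puts both $x$ and $x'$ in $B$. So $B$ is itself a face containing $S$.
\end{proof}

\subsection{Passing to the linear image}\label{sec:image}

Take $N_0=\cM(\cK)$ and any $v_1,\dots,v_r\in\bF$. Since $\langle\cM^*v,X\rangle=\langle v,\cM(X)\rangle$, every $X\in\cK$ satisfies
\begin{equation}\label{eq:lift}
X\in E_i\iff\cM(X)\in N_i .
\end{equation}
(This is the usual lifting of faces from a projection; see \cite[Section 5]{Weis12}.) In particular $\cM(E_i)=N_i$, so for every $v\in\bF$,
\begin{equation}\label{eq:values}
\cM^*v\text{ takes the same set of values on }E_i\text{ as }v\text{ does on }N_i .
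\end{equation}

\begin{theorem}[{\cite[Theorem 3.7]{WW}}]\label{thm:main}
Let $\cK$ be a convex cone, $\cM$ a linear map and $b\in\cM(\cK)$. Suppose that $v_i\in b^\perp\cap N_{i-1}^*$ for $1\le i\le r$. Then:
\begin{enumerate}
\item $v_i$ exposes the face $N_i\ni b$ of $N_{i-1}$, and $\cM^*v_i$ exposes the face $E_i\supseteq\cF$ of $E_{i-1}$;
\item $N_r$ is a face of $\cM(\cK)$ with $b\in N_r$, and $E_r$ is a face of $\cK$ with $\cF\subseteq E_r$;
\item $N_r=\face(b,\cM(\cK))\iff E_r=\face(\cF,\cK)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $b\in N_i$ by hypothesis, $\cF\subseteq E_i$ by \eqref{eq:lift}, and $\cM^*v_i\in E_{i-1}^*$ by \eqref{eq:values}. This gives item~1. Item~2 follows because a face of a face is a face.

For item~3, apply Lemma~\ref{lem:face} to $\cF\subseteq\cK$ and to $\{b\}\subseteq\cM(\cK)$. For every $X\in\cK$,
\begin{align*}
X\in\face(\cF,\cK)
&\iff X+Y\in t\cF\ \text{ for some }Y\in\cK,\ t>0\\
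&\iff \cM(X)+\cM(Y)=tb\ \text{ for some }Y\in\cK,\ t>0\\
&\iff \cM(X)\in\face(b,\cM(\cK)).
\end{align*}
Thus $\face(\cF,\cK)$ is the preimage of $\face(b,\cM(\cK))$ under the surjection $\cM:\cK\to\cM(\cK)$. By \eqref{eq:lift}, $E_r$ is the preimage of $N_r$. Two sets are equal exactly when their preimages under a surjection are equal.
\end{proof}

\begin{corollary}[{\cite[Corollary 3.8]{WW}}]\label{cor:main}
$\sd(\cF)=\sd\big(\face(b,\cM(\cK)),\,\cM(\cK)\big)$.
\end{corollary}

\begin{proof}
Both numbers are least lengths of sequences $v_1,\dots,v_r$ in $b^\perp$. The conditions on each step agree by \eqref{eq:values}, and the conditions on the last face agree by item~3. So the two minima are taken over the same sequences.
\end{proof}

These proofs hold word for word in arbitrary real vector spaces, if each $v$ is read as a linear functional, $\cM^*v$ as $v\circ\cM$, and $\min\emptyset$ as $\infty$.

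\subsection{Nullspace form and termination}

Now let the system be given as $\cF=\cK\cap(X_0+L)\neq\emptyset$, where $L$ is a subspace. In this form facial reduction draws its cutting vectors from $L^\perp\cap X_0^\perp$. Let $\pi$ be the quotient map onto $\bE/L\cong L^\perp$.

\begin{corollary}[{\cite[Corollary 3.9]{WW}}]
The nullspace form has singularity degree $\sd\big(\face(\pi(X_0),\pi(\cK)),\pi(\cK)\big)$. So does every system \eqref{eq:feas} with $\ker\cM=L$ and $b=\cM(X_0)$.
\end{corollary}

\begin{proof}
For each such $\cM$ we have $\{\cM^*v:\langle v,b\rangle=0\}=L^\perp\cap X_0^\perp$, so all these systems admit the same cuts. Apply Corollary~\ref{cor:main} with $\cM=\pi$.
\end{proof}

\begin{remark}\label{rem:finite}
In finite dimensions the common value in Corollary~\ref{cor:main} is finite \cite{BW}. This was not used above, but we recall the argument for Section~\ref{sec:frameworks}. Let $N$ be a face of a convex cone $\cC$, and let $\ri$ denote the relative interior.
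\begin{itemize}
\item[(a)] By \eqref{eq:face}, $N=\cC\cap(N-N)$. So strictly nested faces have different dimensions.
\item[(b)] If $x\in\ri N$ and $y\in N$, then $x-\varepsilon y\in N$ for small $\varepsilon>0$. So $N=\face(x,\cC)$.
\end{itemize}
Suppose $b\in N_i\ne\face(b,\cC)$. Then $b\notin\ri N_i$ by (b), so some linear functional $v$, not constant on $N_i$, attains its minimum over $N_i$ at $b$ \cite[Corollary 11.6.2]{Rock}. Scaling $b$ shows that the minimum is $0$, so $v$ gives a further step. By (a), the minimal face is reached after finitely many steps.
\end{remark}

\section{Bounds for generic frameworks and tensegrities}\label{sec:frameworks}

Let $G$ be a graph with $n$ vertices and $m$ edges. For a configuration $p=(p_1,\dots,p_n)$ in $\R^d$, let $f_G(p)\in\R^m$ list the squared edge lengths $\|p_i-p_j\|^2$. The Jacobian of $f_G$ at $p$ is twice the \emph{rigidity matrix} $R(G,p)$. We call $p$ \emph{generic} if no nonzero polynomial with rational coefficients vanishes at $p$.

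In a \emph{tensegrity}, each edge $ij$ is a bar, a cable or a strut, and we set $\sigma_{ij}=0$, $1$ or $-1$ accordingly. A \emph{framework} has only bars. The singularity degree $\sd(G,p)$ is that of \eqref{eq:feas} with
\[
\cK=\{X\succeq0:Xe=0\}\times\R^m_+,\qquad
\cM(X,z)_{ij}=X_{ii}+X_{jj}-2X_{ij}+\sigma_{ij}z_{ij},\qquad b=f_G(p).
\]
Here $e$ is the all-ones vector, and the centering condition is part of the cone. Taking centered Gram matrices shows that $f_G(q)\in\cM(\cK)$ for every configuration $q$. The number $\sd(G,p)$ counts the levels of positive semidefinite stress matrices; see \cite{CG} and \cite[Sections 4 and 5]{WW}.

\subsection{Semialgebraic cones}

A set is \emph{$\Q$-semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities with rational coefficients. We use two standard results.
\begin{itemize}
\item A description that also contains quantifiers over real variables still defines a $\Q$-semialgebraic set (Tarski--Seidenberg \cite[Section 5.2]{BCR}).
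\item For a nonempty semialgebraic set $A$ we have $\dim(\cl A\setminus A)<\dim A$. Dimension does not increase on passing to a semialgebraic subset or to a projection \cite[Section 2.8]{BCR}.
\end{itemize}

Let $\cC\subseteq\R^m$ be a $\Q$-semialgebraic convex cone. For $x,y\in\cC$, write $x\prec y$ if $\face(x,\cC)\subsetneq\face(y,\cC)$. The \emph{depth} of $x$ is the largest $k$ for which there is a chain $x\prec x_1\prec\dots\prec x_k$. It is finite by Remark~\ref{rem:finite}(a). Choosing a relative interior point in each face $N_i$ of Definition~\ref{def:sd} and using Remark~\ref{rem:finite}(b), we get
\begin{equation}\label{eq:depth}
\sd(\face(x,\cC),\cC)\le\text{depth of }x .
\end{equation}

\begin{lemma}\label{lem:depth}
The set $D_k$ of points of depth $k$ is $\Q$-semialgebraic. If it is nonempty, then $\dim D_k\le m-k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:face}, $\face(x,\cC)\subseteq\face(y,\cC)$ holds exactly when $ty-x\in\cC$ for some $t>0$. So the relation $\prec$ and each set $D_k$ are $\Q$-semialgebraic.

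Let $x\in D_{k+1}$, with a longest chain $x\prec x_1\prec\dots\prec x_{k+1}$. Then $x_1\in D_k$. For $\varepsilon>0$ we have $x+\varepsilon x_1\in\face(x_1,\cC)$, and $x_1\in\face(x+\varepsilon x_1,\cC)$ by \eqref{eq:face}. These two points therefore have the same minimal face, and so $x+\varepsilon x_1\in D_k$. Letting $\varepsilon\to0$ gives $D_{k+1}\subseteq\cl D_k\setminus D_k$. Hence the dimension drops at each step, starting from $\dim D_0\le m$.
\end{proof}

\subsection{Generic configurations}

As in \cite{WW}, we finish by comparing a dimension bound with the rank of the rigidity matrix. The way genericity enters is standard in rigidity theory; see, e.g., \cite{GT}.

\begin{proposition}\label{prop:generic}
Every generic framework or tensegrity $(G,p)$ in $\R^d$ satisfies
\[
\sd(G,p)\le m-\rank R(G,p).
\]
\end{proposition}

\begin{proof}
The cone $\cC=\cM(\cK)$ is $\Q$-semialgebraic. Let $k$ be the depth of $b=f_G(p)$ in $\cC$. Then $\sd(G,p)\le k$ by Corollary~\ref{cor:main} and \eqref{eq:depth}.

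The set $f_G^{-1}(D_k)$ is $\Q$-semialgebraic and contains $p$. The nonzero polynomials describing it do not vanish at $p$, so their signs are constant on a neighbourhood $U$ of $p$. Thus $f_G(U)\subseteq D_k$. Choose $\rho=\rank R(G,p)$ independent rows of $R(G,p)$. The corresponding coordinates of $f_G$ form a submersion at $p$, so the projection of $D_k$ onto them has an interior point. By Lemma~\ref{lem:depth}, $\rho\le\dim D_k\le m-k$.
\end{proof}

\begin{corollary}[{\cite[Propositions 4.19, 4.21 and 5.1]{WW}}]
Let $(G,p)$ be a generic framework or tensegrity. Suppose that $G$ arises by adding $k$ edges to a Laman graph and $d=2$, or to a maximal planar graph and $d=3$. Then $\sd(G,p)\le k$.
\end{corollary}

\begin{proof}
At a generic configuration, the rigidity matrix has independent rows for a Laman graph in $\R^2$ \cite{PG} and for a maximal planar graph in $\R^3$ \cite{Gluck}. Hence $\rank R(G,p)\ge m-k$.
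\end{proof}

\begin{remark}
For a Laman graph plus one edge, \cite[Proposition 4.17]{WW} asserts that the degree is exactly $1$. Only the upper bound holds in general. The wheel with four rim vertices is such a graph. Place its hub at $0$ and its rim at $e_1,e_2,e_3,e_4\in\R^4$. The eight squared lengths are independent linear functions of the Gram matrix of the rim, which is positive definite. So they form an interior point of $\cM(\cK)$. The planar placement with rim $e_1,e_2,e_1,e_2$ has the same edge lengths. All generic planar configurations close to it therefore have singularity degree $0$.
\end{remark}

\section{Conclusion}

The equation $\cM(X)+\cM(Y)=tb$ describes both the minimal face of the feasible region and the minimal face of $b$ in the image cone. Consequently the same sequences of vectors reach both faces, and the two singularity degrees coincide. Separation is needed only for the classical fact that facial reduction terminates. The same description of minimal faces makes their inclusion a semialgebraic relation, and this bounds the singularity degree of a generic framework or tensegrity by the number of its redundant edges.

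\end{document}
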